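# On the finite-sample unbiasedness of omnibus tests of uniformity on the hypersphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** An omnibus test eventually detects each fixed alternative. We study whether, at a given sample size, it rejects more often under every alternative than under uniformity. The dimension and level are fixed, and exact critical values are used. For Sobolev tests whose weights decay polynomially in a regular way and whose kernel satisfies a nondegeneracy condition, we show that the noncentral chi-squared approximation gives the excess of the power over the level with *relative* error $O(n^{-1/2+\varepsilon})$. The bound is uniform over all probability measures, discrete ones included. These tests are therefore strictly unbiased for all sufficiently large $n$. They include Giné's $F_n$ test on $\mathbb S^q$, $q\ge2$. In contrast, Sobolev tests with analytic kernels, such as the smooth maximum and Poisson kernel tests, are biased for each $n\ge2$ at all but finitely many levels. So is Watson's test on the circle. Adding any positive multiple of a suitable energy statistic to an analytic Sobolev statistic gives a test that is strictly unbiased for large $n$.

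## 1 Introduction

Let $X_1,\ldots,X_n$ be an independent sample from a distribution $P$ on the hypersphere $\mathbb S^q\subset\mathbb R^{q+1}$, $q\ge1$, and let $\nu$ be the uniform distribution. The standard tools for testing
$$
\mathcal H_0:P=\nu\quad\text{vs.}\quad\mathcal H_1:P\ne\nu
$$
are the Sobolev tests of Beran (1968) and Giné (1975). Those with strictly positive weights are called *omnibus*, since they are consistent against all alternatives. Examples are Watson's (1961) test, Giné's $F_n$ test, and the smooth maximum and Poisson kernel tests of Fernández-de-Marcos and García-Portugués (2023). The latter authors tune their tests by maximizing a score, the standardized expectation of the statistic, which stands in for the unavailable power function.

Consistency concerns one alternative at a time. Its finite-sample counterpart is *strict unbiasedness*: at the given $n$, the power exceeds the level for every $P\ne\nu$. The score is positive for every $P\neq\nu$, so without this property it does not even predict the sign of the power gain.

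Few tests of fit are known to be unbiased. The Kolmogorov–Smirnov and Cramér–von Mises tests are biased (Massey, 1950; Thompson, 1966). The chi-squared test with equiprobable cells is unbiased (Cohen and Sackrowitz, 1975), but it is blind to departures within the cells. Lehmann (1951) designed strictly unbiased tests for several other nonparametric hypotheses, and Frey (2009) designed unbiased tests of fit on the line at a discrete set of levels. Jurečková and Kalina (2012) point out that the question is open for a number of multivariate tests. On the sphere, rotation invariance cancels the first derivative of the power at $\nu$, which removes the usual source of bias. To our knowledge, no omnibus Sobolev test has been proved unbiased.

The available power theory does not decide the question. It provides limits along sequences of alternatives (Giné, 1975; Gregory, 1977; see Jiang and Pham, 2025, for high dimensions). It also provides bounds on the *absolute* error of such approximations (e.g., Bentkus and Götze, 1999; Huang et al., 2023). For any $n$, however, there are alternatives whose predicted power gain is arbitrarily small. What is needed is a bound on the *relative* error that holds uniformly over all alternatives.

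The aim of this paper is to prove such a bound and to show where it fails. Theorem 1 establishes it, in fixed dimension and at a fixed level, for the kernels that we call *rough*. These have regularly and polynomially decaying weights and nondegenerate derivatives. For large $n$ their tests are strictly unbiased, and the score determines the power gain up to constants. Theorems 2 and 3 show that tests with analytic kernels, and Watson's test, are biased for each $n\ge2$ at all but finitely many levels. We do not compute the sample size from which unbiasedness holds, and we do not claim that the bias is large when it occurs.

The main difficulty is that $P$ may be discrete, so that no Cramér condition is available. Proposition 1 supplies a substitute. Its proof starts from the symmetrization of Götze (1979). It then combines nested localization, as in the classical proof of Vinogradov's (1954) mean value theorem, with a counting argument modelled on the list decoding of Goldreich and Levin (1989).

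Section 2 introduces the statistics and the two classes of kernels. Section 3 states the main results. Section 4 applies them to particular tests and gives the bias correction. Proofs and auxiliary lemmas are in Appendix A.

## 2 Test statistics

### 2.1 Common framework

Let $\{Y_{k,r}\}_{r=1}^{d_k}$ be a real orthonormal basis, in $L^2(\nu)$, of the spherical harmonics of degree $k$. Then $Z_k(x'y):=\sum_rY_{k,r}(x)Y_{k,r}(y)$ is a multiple of a Gegenbauer or Chebyshev polynomial, and $Z_k(1)=d_k\asymp k^{q-1}$. A *Sobolev kernel* and its statistic are
$$
\psi:=\sum_{k\ge1}w_kZ_k,\qquad S_n:=\frac1n\sum_{i,j=1}^n\psi(X_i'X_j),
$$
where $w_k\ge0$ and $0<\sum_kw_kd_k<\infty$. We also set $w_0:=1$.

Fix $\alpha\in(0,1)$ and let $c_{n,\alpha}$ be the exact upper $\alpha$-quantile of $S_n$ under $\mathcal H_0$. The power of the test is
$$
\beta_n(P):=\mathbb P_P[S_n>c_{n,\alpha}].
$$

**Definition 1 (Unbiasedness).** A test with $\beta_n(\nu)=\alpha$ is *strictly unbiased* if $\beta_n(P)>\alpha$ for every Borel probability measure $P\ne\nu$. It is *biased* if $\beta_n(P)<\alpha$ for some $P$.

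Put
$$
\delta_k(P):=\sum_r\Big(\int Y_{k,r}\,\mathrm dP\Big)^2,\qquad D(P)^2:=\sum_{k\ge1}w_k\delta_k(P).
$$
If all the weights are positive, then $D(P)=0$ only for $P=\nu$. The score used by Fernández-de-Marcos and García-Portugués (2023), after Gregory (1977), is
$$
\frac{\mathbb E_P[S_n]-\mathbb E_\nu[S_n]}{\sqrt{\mathbb V\mathrm{ar}_\nu[S_n]}}=\frac{\sqrt{n(n-1)}\,D(P)^2}{(2\sum_{k\geq1} w_k^2d_k)^{1/2}}\asymp nD(P)^2 .
$$
The usual approximation to the power is
$$
\pi_n(P):=\mathbb P\Big[\sum_{k\ge1}w_k\,\chi^2_{d_k}\big(n\delta_k(P)\big)>c_\alpha\Big].
$$
Here the noncentral chi-squared variables are independent, and $c_\alpha$ is defined by $\pi_n(\nu)=\alpha$.

### 2.2 Analytic and rough kernels

We call a Sobolev kernel *analytic* if it extends to a real-analytic function on a neighborhood of $[-1,1]$. Up to centering, the smooth maximum and Poisson kernels are
$$
e^{\kappa(u-1)},\quad\kappa>0,\qquad\text{and}\qquad\frac{1-\rho^2}{(1-2\rho u+\rho^2)^{(q+1)/2}},\quad0<\rho<1.
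$$
Both are analytic. The kernels of the second class have a singularity at $u=1$.

**Definition 2 (Rough kernels).** A Sobolev kernel is *rough* if it satisfies the following two conditions.

**(A1)** There are $C_0$ and $\gamma\in(0,1]$ such that $0<w_j\le C_0w_k$ whenever $j\ge k/2$, and $\sum_kk^\gamma w_kd_k<\infty$.

**(A2)** The kernel is $C^\infty$ on $(-1,1)$, and each derivative is bounded by a multiple of some negative power of $1-u^2$. Moreover, for each $L\ge1$ there is $c>0$ such that
$$
\int_{-1}^1|\psi^{(L)}(u)|^{-c}\,\mathrm du<\infty\quad\text{if }q\ge2,
\qquad
\int_0^\pi\Big|\det\big(g^{(i+j)}(\theta)\big)_{i,j=1}^L\Big|^{-c}\mathrm d\theta<\infty\quad\text{if }q=1,
$$
where $g(\theta):=\psi(\cos\theta)$.

Condition (A1) holds if $w_k\asymp k^{-s}$ for some $s>q$. Condition (A2) says, quantitatively, that $\psi(x'y)$ is nowhere locally of finite rank.

## 3 Theoretical properties

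### 3.1 Power under arbitrary alternatives

**Theorem 1 (Relative power approximation and strict unbiasedness).** *Let $q\ge1$, $\alpha\in(0,1)$, and $\varepsilon>0$, and let $\psi$ be rough. There are $C$ and $n_0$, depending only on $(q,\psi,\alpha,\varepsilon)$, such that the following holds for all $n\ge n_0$. The test has size exactly $\alpha$ and, for every Borel probability measure $P$ on $\mathbb S^q$,*
$$
|\beta_n(P)-\pi_n(P)|\le Cn^{-1/2+\varepsilon}\,\{\pi_n(P)-\alpha\}\tag{1}
$$
*and*
$$
C^{-1}\min\{1,nD(P)^2\}\le\beta_n(P)-\alpha\le C\min\{1,nD(P)^2\}.\tag{2}
$$
*In particular, the test is strictly unbiased for every $n\ge n_0$.*

No density is assumed, and $nD(P)^2$ may be arbitrarily small. By (2), the power gain is comparable to the score truncated at one, simultaneously for all alternatives.

The key to Theorem 1 is the next estimate, in which $0^{-A}:=\infty$.

**Proposition 1 (Decay of characteristic functions).** *Let $\psi$ be rough and $A\ge1$. There are $C$ and $n_0$ such that*
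$$
\bigg|\mathbb E_Q\bigg[\prod_{j=1}^nb(X_j)\,\exp\Big(\mathrm i\tau\sum_{i<j}\psi(X_i'X_j)\Big)\bigg]\bigg|\le C(n|\tau|)^{-A}
$$
*for all $n\ge n_0$, all probability measures $Q$, all Borel functions $b$ with $|b|\le1$, and all real $\tau$ with $1\le n|\tau|\le D(Q)^{-A}$.*

**Remark 1.** A direct comparison of $Q$ with $\nu$ only reaches frequencies up to a fixed power of $1/D(Q)$. Proposition 1 reaches any power, with a sample size that does not depend on $Q$. Thus, even when $Q$ has finite support, the law of $S_n$ is smooth at scales far finer than the spacing of that support.

### 3.2 Biased omnibus tests

**Theorem 2 (Analytic kernels).** *Let $q\ge1$ and $n\ge2$, and let $\psi$ be analytic. For all but finitely many $\alpha\in(0,1)$, the test is biased. The alternatives with $\beta_n(P)<\alpha$ can be chosen to have $C^\infty$ densities arbitrarily close to $1$ in the supremum norm.*

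Hence, given the tuning parameter and a level outside a countable set, the smooth maximum and Poisson kernel tests are biased at every sample size $n\ge2$.

Polynomial decay of the weights is not sufficient for unbiasedness. Watson's test has $w_k\propto k^{-2}$, so it satisfies (A1). Its function $g$ is piecewise quadratic, so it violates (A2).

**Theorem 3 (Watson's test).** *The conclusions of Theorem 2 hold for Watson's test on $\mathbb S^1$, for every $n\ge2$.*

**Remark 2.** The restriction $n\ge n_0$ in Theorem 1 cannot be dropped. When $n=2$, all strictly increasing kernels, rough or analytic, give the same test, and Theorem 2 applies to it.

## 4 Unbiased tests and bias correction

The kernel of Giné's $F_n$ statistic is $c_0+c_1\arcsin u-c_2\sqrt{1-u^2}$, with $c_1,c_2>0$.

**Corollary 1 (Giné's test).** *For $q\ge2$, the kernel of $F_n$ is rough. At each level, Giné's test is therefore strictly unbiased for all sufficiently large $n$.*

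For $0<a<2$, the *energy kernel* $\psi_a^{\mathrm E}(x'y)$ is the centered version of $-\|x-y\|^a$. The case $a=1$ gives the test of Bakshaev (2010). Since
$$
\int_0^\infty\big(1-e^{\kappa(u-1)}\big)\kappa^{-1-a/2}\,\mathrm d\kappa\ \propto\ (1-u)^{a/2},
$$
the energy statistic is the smooth maximum statistic integrated over its tuning parameter against a heavy-tailed weight.

**Corollary 2 (Bias correction).** *Let $q\ge1$ and $0<a<2$, with $a\ne1$ if $q=1$. Let $\psi_0$ be an analytic Sobolev kernel, or zero. For every $\lambda>0$, the kernel $\psi_0+\lambda\psi_a^{\mathrm E}$ is rough. At each level, its test is therefore strictly unbiased for all sufficiently large $n$.*

The corrected smooth maximum and Poisson kernel statistics still have closed forms and cost $O(n^2)$ operations. By conditioning, strict unbiasedness persists if the tuning parameter is chosen from a finite grid using an independent subsample. We make no claim about $K$-fold tests, or about Giné's and Bakshaev's tests on the circle. Table 1 summarizes the results.

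| Test | Dimension | Conclusion |
|---|---|---|
| Smooth maximum, Poisson kernel | $q\ge1$ | Biased |
| Watson | $q=1$ | Biased |
| Giné's $F_n$ | $q\ge2$ | Strictly unbiased |
| Energy, corrected smooth maximum, corrected Poisson kernel | $(q,a)\ne(1,1)$ | Strictly unbiased |

*Table 1. "Biased" holds for each $n\ge2$ at all but finitely many levels. "Strictly unbiased" holds at each level for all sufficiently large $n$.*

## A Proofs

The proofs use four lemmas, which are stated and proved at the end. The letters $c,C,B$ denote positive constants that may change from line to line. In the proofs of Theorem 1 and Proposition 1, they do not depend on the sample size, the distribution, or the frequency.

For weights satisfying (A1), let $H$ be the Hilbert space of functions $f=\sum_{k\ge0}\sum_rf_{k,r}Y_{k,r}$ with
$$
\|f\|^2:=\sum_{k,r}|f_{k,r}|^2/w_k<\infty.
$$
Let $\|\cdot\|_+$ be the same norm for the weights $w_k(1+k)^{-\gamma}$, which also satisfy (A1). For a kernel $K=\sum_k\ell_kZ_k$, put $|K|_w:=\sup_k|\ell_k|/w_k$.

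The map $\Phi(x):=\psi(x'\cdot)$ satisfies $\langle\Phi(x),\Phi(y)\rangle=\psi(x'y)$ and $\|\Phi(x)\|_+\le C$. In particular, $S_n=\|n^{-1/2}\sum_j\Phi(X_j)\|^2$.

We use four standard inequalities.

* **(H)** For independent centered Hilbert-valued variables of norm at most $M$, the norm of a sum of $l$ of them exceeds $r$ with probability at most $2e^{-r^2/(2lM^2)}$ (Pinelis, 1994).
* **(S)** Let $F$ be a distribution function. Let $G$ have bounded variation, the same limits at $\pm\infty$, and a derivative bounded by $M$. Then $\sup|F-G|\le C\int_{-T}^T|\hat F(t)-\hat G(t)|\,|t|^{-1}\mathrm dt+CM/T$ for every $T>0$, where hats denote Fourier–Stieltjes transforms (Petrov, 1975, Chapter V).
* **(E)** A random vector $V\in\mathbb R^L$ lies in a given ball of radius $r$ with probability at most $C_Lr^L\int_{|\xi|\le1/r}|\mathbb Ee^{\mathrm i\xi'V}|\,\mathrm d\xi$ (Esseen, 1966).
* **(V)** For a real polynomial $p$ of degree at most $r$ on the unit cube, $|\int e^{\mathrm ip}\varphi|\le C\|\varphi\|_{C^1}(\operatorname{osc}p)^{-1/r}$, where $\operatorname{osc}:=\sup-\inf$ (Stein and Wainger, 2001, Proposition 2.1).

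### Proof of Theorem 1

Proposition 1 with $Q=\nu$ shows that, for large $n$, the null law of $S_n$ has a density bounded uniformly in $n$. Hence $\beta_n(\nu)=\alpha$.

Let $P\ne\nu$ and write
$$
\Delta:=P-\nu,\qquad D:=D(P),\qquad\mu:=\int\Phi\,\mathrm dP,\qquad e:=\mu/D.
$$
Then $\|e\|=1$, and $\int f\,\mathrm d\Delta=\langle f,\mu\rangle$ for $f\in H$. By Lemma 1, the measure $f\Delta$ has norm at most $C\|f\|D$ in the dual of $H$. Expanding $K$ in harmonics and applying the Cauchy–Schwarz inequality gives
$$
\Big|\iint f_1(x)f_2(y)K(x'y)\,\mathrm d\Delta(x)\,\mathrm d\Delta(y)\Big|\le CD^2\|f_1\|\,\|f_2\|\,|K|_w.\tag{3}
$$

*Step 1: the approximating power.* Let $W:=\sum_{k\ge1}\sum_rw_kN_{k,r}Y_{k,r}$, with independent standard normal $N_{k,r}$. Put $G_v(z):=\mathbb P[\|W+\sqrt v\,e\|^2>z]$, so that $\pi_n(P)=G_{nD^2}(c_\alpha)$. With $e_k:=w_k\delta_k(P)/D^2$, which sum to one, the corresponding characteristic function is
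$$
\chi_v(t)=\chi_0(t)\exp\Big(v\sum_{k\geq1}\frac{\mathrm it\,e_k}{1-2\mathrm itw_k}\Big),\qquad\chi_0(t)=\prod_{k\geq1}(1-2\mathrm itw_k)^{-d_k/2}.
$$
The exponent has nonpositive real part, so
$$
|\chi_v(t)-\chi_0(t)|\le v|t|\,|\chi_0(t)|.\tag{4}
$$

The function $\chi_0$ decays faster than any power. By Fourier inversion, the first and second derivatives of $G_v(z)$ in $(v,z)$ are bounded, uniformly in $e$. Moreover,
$$
\partial_vG_v(z)=\sum_ke_k\,p_{k,v}(z)\ge0,
$$
where $p_{k,v}$ is the density of $\|W+\sqrt ve\|^2$ plus an independent $w_k\chi_2^2$ variable.

Each $p_{k,0}(c_\alpha)$ is positive. As $k\to\infty$, it tends to the density of $\|W\|^2$ at $c_\alpha$, which is also positive. Therefore $\partial_vG_v(c_\alpha)\ge c$ for $0\le v\le c$, and
$$
\pi_n(P)-\alpha\asymp\min\{1,nD^2\}.\tag{5}
$$
So (2) follows from (1) applied with any $\varepsilon<1/2$.

Fix a small $\epsilon>0$. The exponents $B$ below do not depend on it. Markov's inequality gives $c_{n,\alpha}\le\psi(1)/\alpha$. If $nD^2>n^\epsilon$, then (H) and its Gaussian analogue show that $1-\beta_n(P)$ and $1-\pi_n(P)$ are $O(1/n)$, and (1) follows from (5). From now on we assume $v:=nD^2\le n^\epsilon$.

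*Step 2: an exact identity.* Let $P_s:=\nu+s\Delta$ and $\varphi(s,t):=\mathbb E_{P_s}e^{\mathrm itS_n}$ for $0\le s\le1$. By rotation invariance, $\mathbb E_\nu[e^{\mathrm itS_n}\mid X_1]$ is constant, so $\partial_s\varphi(0,t)=0$. Put
$$
\tau:=\frac{2t}n,\qquad V:=\frac1{\sqrt n}\sum_{j\le n-2}\Phi(X_j),\qquad f:=\frac{2tV}{\sqrt n},\qquad U:=e^{\mathrm if},\qquad\zeta:=e^{\mathrm it\|V\|^2+\mathrm i\tau\psi(1)}.
$$
Differentiating the product measure twice gives
$$
\partial_s^2\varphi(s,t)=n(n-1)\,\mathbb E_{P_s}\Big[\zeta\iint U(x)U(y)\,e^{\mathrm i\tau\psi(x'y)}\,\mathrm d\Delta(x)\,\mathrm d\Delta(y)\Big].\tag{6}
$$
The function $s\mapsto\chi_{s^2v}(t)$ also has zero derivative at $0$. Its second derivative is $v\,\mathbb Eh(W+s\sqrt n\mu)$, where
$$
h(z):=\big(2\mathrm it-4t^2\langle z,e\rangle^2\big)e^{\mathrm it\|z\|^2}.
$$

*Step 3: frequencies $|t|\le n^\epsilon$.* We have $\|f\|\le C|t|$. Lemma 1 and Taylor's formula in a Banach algebra give
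$$
\|U-1-\mathrm if\|\le Cn^{B\epsilon}\|f\|^2,\qquad|e^{\mathrm i\tau\psi}-1-\mathrm i\tau\psi|_w\le Cn^{B\epsilon}\tau^2.
$$
Since $\Delta$ has total mass zero, the double integral in (6) equals
$$
\Big(\int(U-1)\,\mathrm d\Delta\Big)^2+\iint U(x)U(y)\big(e^{\mathrm i\tau\psi(x'y)}-1\big)\,\mathrm d\Delta\,\mathrm d\Delta .
$$
By (3), this is
$$
-\langle f,\mu\rangle^2+\mathrm i\tau D^2+O\big(n^{B\epsilon}D^2\{\|f\|^3+|\tau|\,\|f\|+\tau^2\}\big).
$$
By (H), $\mathbb E\|V\|^j\le C_jn^{j\epsilon/2}$. Hence
$$
\partial_s^2\varphi(s,t)=v\,\mathbb Eh(V)+O\big(v|t|n^{-1/2+B\epsilon}\big).
$$

We now apply Lindeberg's method, replacing each $\Phi(X_j)$ in $V$ by $W_j+s\mu$, where the $W_j$ are independent copies of $W$. The means agree, and the expected squared norms differ by $s^2D^2$. In the directions of $\nu$-centered $f_1,f_2\in H$, the second moments differ by
$$
s\int f_1f_2\,\mathrm d\Delta-s^2\langle f_1,\mu\rangle\langle f_2,\mu\rangle=O(D\|f_1\|\,\|f_2\|),
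$$
by Lemma 1.

The Hessian of $h$ at $z$ is a linear combination of the identity and of tensor products of $z$ and $e$. Its coefficients, and the first and third derivatives of $h$, are $O(|t|n^{B\epsilon}(1+\|z\|)^5)$. Each replacement therefore costs $O(|t|n^{B\epsilon}\{D/n+n^{-3/2}\})$. Adding the two missing summands costs $O(|t|n^{-1/2+B\epsilon})$. Since $D\le n^{(\epsilon-1)/2}$, integrating twice in $s$ yields
$$
\big|\{\varphi(1,t)-\varphi(0,t)\}-\{\chi_v(t)-\chi_0(t)\}\big|\le Cv|t|n^{-1/2+B\epsilon}.\tag{7}
$$
The same replacement, applied to $e^{\mathrm it\|z\|^2}$ under $\nu$, gives
$$
|\varphi(0,t)-\chi_0(t)|\le C|t|n^{-1/2+B\epsilon}.\tag{8}
$$

*Step 4: frequencies $n^\epsilon<|t|\le D^{-2}$.* Let $M(x,y):=\mathbb E_{P_s}[\zeta U(x)U(y)]$. Since $D(P_s)\le D$, we can apply Proposition 1 to the $n-2$ variables, with $b=e^{\mathrm i\tau\{\Phi(x)+\Phi(y)\}}$. It gives $\sup|M|\le C|t|^{-A}$ for any fixed $A\ge3$ and large $n$.

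Let $\Pi$ be the projection onto harmonics of degree at most $N$, and write
$$
U\otimes U=\Pi U\otimes\Pi U+(U-\Pi U)\otimes U+\Pi U\otimes(U-\Pi U).
$$
The function $\mathbb E[\zeta\,\Pi U\otimes\Pi U]$ is a combination of $O(N^B)$ products of two harmonics. Its coefficients are at most $\sup|M|$, and each harmonic has norm $O(N^B)$ in $H$.

For the other two terms, note that $\|f\|_+\le C|t|$. Lemma 1 gives $\|U\|_+\le C|t|^B$, and so $\|U-\Pi U\|\le CN^{-\gamma/2}|t|^B$. It also gives $|e^{\mathrm i\tau\psi}|_w\le C|t|^B$. By (3) and (6),
$$
|\partial_s^2\varphi(s,t)|\le Cn^2D^2|t|^B\big(N^B|t|^{-A}+N^{-\gamma/2}\big),
$$
where $B$ does not depend on $A$. We take $N$ to be a large power of $|t|$, and then take $A$ large. This gives
$$
|\varphi(1,t)-\varphi(0,t)|\le Cn^2D^2|t|^{-1-2/\epsilon}\le CD^2/|t|.\tag{9}
$$

*Step 5: inversion.* Compare the survival function of $S_n$ under $P$ with
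$$
z\mapsto\mathbb P_\nu[S_n>z]+G_v(z)-G_0(z),
$$
which has a bounded derivative. Apply (S) with $T=D^{-2}$, using (4), (7), and (9). Since $D^2=v/n$,
$$
\sup_z\big|\mathbb P_P[S_n>z]-\mathbb P_\nu[S_n>z]-\{G_v(z)-G_0(z)\}\big|\le Cvn^{-1/2+B\epsilon}.\tag{10}
$$
Likewise, (8) and Proposition 1 give $\sup_z|\mathbb P_\nu[S_n>z]-G_0(z)|\le Cn^{-1/2+B\epsilon}$. Hence $|c_{n,\alpha}-c_\alpha|\le Cn^{-1/2+B\epsilon}$.

Take $z=c_{n,\alpha}$ in (10) and use $|\partial_z(G_v-G_0)|\le Cv$. We obtain $|\beta_n(P)-\pi_n(P)|\le Cvn^{-1/2+B\epsilon}$. Finally, $v\le n^\epsilon\min\{1,v\}$, so (1) follows from (5) once $(B+1)\epsilon\le\varepsilon$. ∎

### Proof of Proposition 1

We may assume that $\tau>0$ and that $t:=n\tau$ is large. Since $D(Q)\le t^{-1/A}$, Lemma 2 gives $\sigma\in(0,1]$, depending only on $(q,\psi,A)$, such that
$$
\Big|\int_Ef\,\mathrm d(Q-\nu)\Big|\le C(1+\operatorname{Lip}f)\,t^{-\sigma}\quad\text{whenever }|f|\le1.\tag{11}
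$$
Here $E$ is a cap, the complement of two caps, or one of the cubes defined before Lemma 2.

*Step 1: symmetrization.* For independent $\xi_j,\tilde\xi_j\sim Q$, put
$$
F_l:=\sum_{j\le l}\{\Phi(\xi_j)-\Phi(\tilde\xi_j)\},\qquad\Xi_{l,m}:=\mathbb E\Big|\int e^{\mathrm i\tau F_l}\,\mathrm dQ\Big|^{2m}.
$$
Then $\Xi_{l,m}=\mathbb Ee^{\mathrm i\tau\langle F_l,\tilde F_m\rangle}$, where $\tilde F_m$ is an independent copy of $F_m$. So $\Xi_{l,m}$ is symmetric in $(l,m)$ and nonincreasing in each index.

Let $m:=\lfloor n/2\rfloor$. Split the sample into two blocks of size $m$, and condition on the leftover point if there is one. Two applications of the Cauchy–Schwarz inequality remove all factors that depend on only one block. They bound the fourth power of the left-hand side of the proposition by $\Xi_{m,m}$. It therefore suffices to show that $\Xi_{m,m}\le Ct^{-4A}$.

Put $\lambda:=t^\epsilon$, where $\epsilon>0$ is small in terms of $(q,\gamma,\sigma)$.

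*Step 2: the case $\tau\le\lambda$.* Here $m\ge t/(3\tau)\ge t/(3\lambda)$. Take $l:=\min\{m,\lceil\lambda^4+\tau^{-2}\rceil\}$ and $F:=F_l$. Then
$$
l\ge\lambda^4,\qquad\min\{1,\tau^2m\}\le\tau^2l\le3\lambda^6.
$$
We claim that, outside an event of probability $O(t^{-4A})$,
$$
\|F\|\le\lambda\sqrt l\qquad\text{and}\qquad\operatorname{osc}F\ge\sqrt l/\lambda.\tag{12}
$$

The first bound follows from (H). For the second, fix distinct points $x_0,\ldots,x_L$ with $L\ge4A/\epsilon$. All weights are positive, so the centered functions $\Phi(x_i)-\Phi(x_0)$, $1\le i\le L$, are linearly independent. As $Q$ is weakly close to $\nu$, their covariance matrix under $Q$ is bounded below. The characteristic function of $(F(x_i)-F(x_0))_{i=1}^L$ is thus at most $e^{-cl|\xi|^2}$ in a fixed neighborhood of $\xi=0$. Apply (E) with radius $\sqrt{Ll}/\lambda\ge\lambda$. It bounds the probability that the second part of (12) fails by $C\lambda^{-L}$, which proves the claim.

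Assume (12) and set $\omega:=\sqrt l/(2\lambda^3)$, so that $\tau\omega\le1$. By continuity, there are $x,y$ with $F(x)-F(y)=\omega$. Bernstein's inequality gives $d_k-Z_k(\cos\theta)\le d_k\min\{2,k\theta\}$. By (A1), $\Phi$ is therefore Hölder continuous of order $\gamma/2$.

It follows that $F$ varies by at most $\omega/4$ on each of the caps of radius $r:=c\lambda^{-8/\gamma}$ about $x$ and $y$. For small $\epsilon$, (11) shows that both caps have $Q$-mass at least $cr^q$. Hence
$$
m\Big(1-\Big|\int e^{\mathrm i\tau F}\mathrm dQ\Big|^2\Big)\ge cm\tau^2\omega^2r^{2q}\ge c\min\{m,\tau^2m^2\}\,\lambda^{-6-16q/\gamma}\ge ct^{1/2}.
$$
Consequently $\Xi_{m,m}\le\Xi_{l,m}\le e^{-c\sqrt t}+Ct^{-4A}$.

*Step 3: the case $\tau>\lambda$.* Put $A_1:=4A/\epsilon$. It suffices to find a fixed $l$ with $\Xi_{l,l}\le C\tau^{-A_1}$, and then to take $n_0\ge2l$. Note that (11) holds with $\tau$ in place of $t$.

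Let $\sigma_1$ and $R$ be as in Lemma 4. They depend only on $(q,\sigma)$. Choose, in this order,
$$
L\ge\frac{2(R+1+A_1)}\sigma,\qquad\vartheta:=\min\Big\{\sigma_1,\frac1{4L}\Big\},\qquad r:=\lceil3/\vartheta\rceil,
$$
then a small $\eta\in(0,\vartheta)$, and finally a large $l$. Write $F:=F_l$.

Partition the sphere into cubes of side $h\in[\tau^{-\vartheta},2\tau^{-\vartheta})$. There are at most $\tau$ of them. Call a cube *clear* if its distance from all the points $\pm\xi_j,\pm\tilde\xi_j$ is at least $\tau^{-\eta}$. By (11), the other cubes have total $Q$-mass at most $C\tau^{-\eta}$.

On a clear cube $I$, (A2) bounds the derivatives of $\tau F$ up to order $r+1$ by $\tau^{3/2}$, provided $\eta$ is small. Let $p_I$ be the Taylor polynomial of degree $r$ of $\tau F$ at the center of $I$. On $I$, its derivatives are at most $\tau^2$, and $|\tau F-p_I|\le1/\tau$. Therefore
$$
\Xi_{l,l}\le(C\tau^{-\eta})^{2l}+\sum_I\mathbb P\Big[I\text{ is clear and }\Big|\int e^{\mathrm ip_I}\,\mathrm dQ_I\Big|\ge\tau^{-\eta}\Big],\tag{13}
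$$
where $Q_I$ is $Q$ conditioned on $I$.

Fix $I$. On the event in (13), $p_I$ belongs to one of the at most $\tau^R$ nonrandom classes of Lemma 4. Within a class, the derivatives of orders $1,\ldots,L$ at the center differ by at most $Ch^{-L}\le C\tau^{1/4}$. Let $\Gamma$ be the map of Lemma 3, for a geodesic through the center of $I$. By the chain rule, each class confines the vector
$$
\sum_{j\le l}\{\Gamma(\xi_j)-\Gamma(\tilde\xi_j)\}\in\mathbb R^L\tag{14}
$$
to a nonrandom ball of radius $C\tau^{-3/4}\le\tau^{-\sigma/2}$.

Remove the caps of radius $\tau^{-c}$ about the center and its antipode. If $c$ is small, $\Gamma$ has Lipschitz constant at most $\tau^{\sigma/4}$ on the rest of the sphere. So (11) and Lemma 3 give
$$
\Big|\int e^{\mathrm iz'\Gamma}\,\mathrm dQ\Big|\le C|z|^{-c_1}\qquad\text{for }0<|z|\le\tau^{\sigma/2},
$$
with $c_1>0$ independent of $l$. If $2lc_1>L$, then (E) shows that (14) lies in a given ball of radius $\tau^{-\sigma/2}$ with probability at most $C\tau^{-\sigma L/2}$.

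The sum in (13) is thus at most $C\tau^{1+R-\sigma L/2}\le C\tau^{-A_1}$. Requiring also $2l\eta\ge A_1$ completes the proof. ∎

### Proof of Theorem 2

*Step 1: a necessary condition.* Let $\phi$ be the indicator of a permutation-symmetric rejection region of size $\alpha$. Let $\phi_j$ be $\phi$ with its last $n-j$ arguments integrated against $\nu$. Take smooth $\nu$-centered functions $g_1,\ldots,g_n$ with disjoint supports and $|g_i|\le1$. Define
$$
J:=\int\phi\;g_1\otimes\cdots\otimes g_n\,\mathrm d\nu^{n},\qquad
J_{i_1\ldots i_j}:=\int\phi_{2j}\;g_{i_1}\otimes g_{i_1}\otimes\cdots\otimes g_{i_j}\otimes g_{i_j}\,\mathrm d\nu^{2j},
$$
where $1\le j\le n/2$ and the indices may repeat.

For independent random signs $\epsilon_i$, let $\mathcal B$ be the power minus $\alpha$ under the density $1+\sum_i\epsilon_ig_i$. Expanding the product density shows that $\mathbb E[\epsilon_1\cdots\epsilon_n\mathcal B]=n!\,J$. It also shows that $\mathbb E\mathcal B$ is a fixed linear combination of the $J_{i_1\ldots i_j}$. If $\mathcal B\ge0$ for all signs, it follows that
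$$
|J|\le C_n\max|J_{i_1\ldots i_j}|.\tag{15}
$$
We shall construct uniformly bounded sequences of functions $g_i$ along which $\max|J_{i_1\ldots i_j}|=o(|J|)$. This relation survives multiplication of the $g_i$ by any small fixed constant, so it proves the theorem.

*Step 2: a generic boundary point.* The statistic $S_n$ is a nonconstant analytic function on the connected manifold $(\mathbb S^q)^n$. Its null law is therefore continuous, and $\alpha\mapsto c_{n,\alpha}$ is a bijection onto the interior of its range.

A compact analytic set is a finite union of connected analytic submanifolds (Bierstone and Milman, 1988). Hence the following two sets of values are finite.

1. The critical values of $S_n$ and of its restrictions to the diagonals, that is, to the submanifolds defined by equalities among the arguments.
2. The values of $S_n$ on those pieces of the proper analytic sets $\{\nabla_{x_i}S_n=0\}$ on which it is constant.

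Suppose that $c_{n,\alpha}$ is in neither set. Then $\Sigma:=\{S_n=c_{n,\alpha}\}$ is a nonempty hypersurface, and all $n$ partial gradients are nonzero at almost every point of it. Near such a point, the projection of $\Sigma$ onto any $n-1$ arguments is a submersion.

Fix $(i_1,\ldots,i_j)$ and consider the map
$$
y\in(\mathbb S^q)^{n-2j}\ \mapsto\ S_n(z_{i_1},z_{i_1},\ldots,z_{i_j},z_{i_j},y).\tag{16}
$$
By item 1 and the parametric form of Sard's theorem, $c_{n,\alpha}$ is a regular value of (16) for almost every choice of the points $z_i$ involved. When $2j=n$, this means that the value is not attained. At most $n-1$ distinct points are involved, so the exceptional choices form a null subset of $\Sigma$.

We can thus pick $z=(z_1,\ldots,z_n)\in\Sigma$ with distinct entries and nonzero partial gradients, such that $c_{n,\alpha}$ is a regular value of every map (16). By the implicit function theorem, $\phi_{2j}$ is then $C^\infty$ near each point $(z_{i_1},z_{i_1},\ldots,z_{i_j},z_{i_j})$.

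*Step 3: the alternatives.* Around each $z_i$, choose centered coordinates $u\in\mathbb R^q$ in which $\nu$ has constant density and the $i$th partial differential of $S_n$ at $z$ is $\mathrm du_1$. Let $\chi\ge0$ be a nonzero smooth function of compact support, and let $L:=nq+1$. For small $h>0$, set
$$
g_i(u):=\chi^{(L)}(u_1/h)\,\chi(u_2/h)\cdots\chi(u_q/h).
$$
Integrating by parts $L$ times gives $J_{i_1\ldots i_j}=O(h^L)$.

After rescaling by $h$, the rejection region near $z$ converges to the half-space where the first coordinates have positive sum. So $h^{-nq}J$ converges to a nonzero multiple of
$$
\int_0^\infty(\chi^{*n})^{(nL)}=-(\chi^{*n})^{(nL-1)}(0),
$$
where $\chi^{*n}$ is the $n$-fold convolution. A translation of $\chi$ makes this number nonzero. Then $|J|\asymp h^{nq}$, and (15) fails as $h\to0$. ∎

### Proof of Theorem 3

Identify $\mathbb S^1$ with $\mathbb R/\mathbb Z$. On the region $x_1<\cdots<x_n<x_1+1$, Watson's statistic equals, up to an additive constant,
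$$
U=\sum_iv_i^2-s^2,\qquad v_i:=x_i-i/n,\qquad s:=n^{-1/2}\sum_iv_i.
$$
Its null law is continuous, and levels again correspond bijectively to the interior points $c_*>0$ of the range of $U$. We show that (15) fails.

The cyclic orderings of the arguments, with ties allowed, cut the torus into finitely many cells. On each cell $U$ is a quadratic polynomial, so it has at most one critical value there. Suppose that $c_*$ is none of these values.

As in Step 2 above, almost every $z$ in the above region with $U(z)=c_*$ has two properties. First, all partial derivatives of $U$ at $z$ are nonzero. Second, $c_*$ is a regular value of each map (16), with $U$ in place of $S_n$, on every cell of its domain. Choose such a $z$ and rotate it so that $s=0$. Then $\partial_iU=2v_i\ne0$ at $z$.

We claim that, near $(z_{i_1},z_{i_1},\ldots,z_{i_j},z_{i_j})$, the function $\phi_{2j}$ is smooth up to the boundary on each closed region where its arguments have a fixed order. To see this, sum over the ways of placing the remaining points, in order, in the gaps between the arguments, and rescale each gap to $[0,1]$. Each term is a product of powers of the gap lengths, multiplied by the volume of $\{U>c_*\}$ in a fixed product of simplices. There $U$ is a polynomial in the arguments and the rescaled points.

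At the base point, every open face of this product maps submersively onto a cell. So $c_*$ is a regular value on every face. The implicit function theorem, applied in directions tangent to the faces, proves the claim. In particular, $\phi_{2j}$ is Lipschitz near the base point, and $\partial_1\phi_{2j}$ has uniformly bounded variation in its second argument.

Let $\chi\ge0$ be smooth, with $\chi(0)>0$ and small fixed support. For large $\lambda$, let $g_i$ be the derivative of
$$
G_i(x):=\lambda^{-1}\chi(x-z_i)\sin\{\lambda(x-i/n)^2\}.
$$
These functions are centered and uniformly bounded. One integration by parts in each of the first two arguments gives $J_{i_1\ldots i_j}=O(\lambda^{-2})$.

On the other hand, $J$ is a sum of $2^n$ integrals over $\{U>c_*\}$ with phases $\lambda\sum_i\pm v_i^2$. Their amplitudes are smooth and equal $\prod_iv_i\,\chi(x_i-z_i)+O(1/\lambda)$.

When the signs are not all equal, the gradient of the phase at $z$ is not parallel to $\nabla U$. Integration by parts along the level sets of $U$ then bounds the integral by $O(\lambda^{-2})$.

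When all signs are positive, the phase is $\lambda(U+s^2)$. Use $(U,s)$ as two of the coordinates, apply stationary phase in $s$, and integrate by parts in $U$. The term with all signs negative is the complex conjugate. Altogether,
$$
J=C_*\lambda^{-3/2}\cos(\lambda c_*+3\pi/4)+O(\lambda^{-2}),\qquad C_*\ne0.
$$
So (15) fails along a sequence $\lambda\to\infty$. ∎

### Proof of Corollary 1

By Prentice (1978), up to positive constants depending on $q$ and the parity of $k$, the weights are
$$
\Big(\frac{\Gamma(k/2)}{\Gamma((k+q+1)/2)}\Big)^2\quad(k\text{ odd}),\qquad
\frac{k-1}{k+q}\Big(\frac{\Gamma((k-1)/2)}{\Gamma((k+q)/2)}\Big)^2\quad(k\text{ even}).
$$
Thus $w_k\asymp k^{-q-1}$, which gives (A1). Each $\psi^{(L)}$ is a nonzero polynomial times $(1-u^2)^{1/2-L}$, which gives (A2). ∎

### Proof of Corollary 2

The weights of $\psi_a^{\mathrm E}$ are a positive multiple of $\Gamma(k-a/2)/\Gamma(k+q+a/2)$ (Brauchart et al., 2014). Those of $\psi_0$ are nonnegative and decay faster than any power. So $w_k\asymp k^{-q-a}$, and (A1) holds. The upper bounds in (A2) are immediate.

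For $q\ge2$, the derivative $\psi^{(L)}$ is analytic on $[-1,1)$. As $u\to1$, it is asymptotic to a nonzero multiple of $(1-u)^{a/2-L}$. It therefore has finitely many zeros, all of finite order, and (A2) follows.

For $q=1$, the function $g$ is analytic on $(0,\pi]$. For $j\ge2$,
$$
\theta^{j-a}g^{(j)}(\theta)\to-\lambda\,a(a-1)\cdots(a-j+1)\quad\text{as }\theta\to0.
$$
The determinant in (A2) is thus asymptotic to a constant times the Wronskian of the derivatives of $\theta^a$ of orders $2,\ldots,L+1$. Since $a$ is not an integer, these are nonzero multiples of distinct powers. Their Wronskian is then a nonzero multiple of a power of $\theta$, and we conclude as before. ∎

### Auxiliary lemmas

The first lemma shows that the two norms behave well under products and exponentials.

**Lemma 1 (Products and exponentials).** *Under (A1),*
$$
\|f_1f_2\|\le C\|f_1\|\,\|f_2\|,\qquad|K_1K_2|_w\le C|K_1|_w|K_2|_w.
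$$
*Moreover, for real $f\in H$ and $\tau\in\mathbb R$,*
$$
\|e^{\mathrm if}\|\le C(1+\|f\|)^B,\qquad|e^{\mathrm i\tau\psi}|_w\le C(1+|\tau|)^B.
$$

*Proof.* Iterating (A1) gives $w_j\le Cm^Bw_k$ whenever $j\ge k/m$. In particular, $w_k\ge c(1+k)^{-B}$.

The coefficient of $Z_k$ in $Z_{j_1}\cdots Z_{j_m}$ is nonnegative, because products of positive definite kernels are positive definite. It vanishes unless some $j_i\ge k/m$. Its sum over all $j_1$ is $d_{j_2}\cdots d_{j_m}$, since $\sum_j\int Z_j(x'y)p(x'y)\,\mathrm d\nu(y)=p(1)$ for every polynomial $p$. Consequently,
$$
|K^m|_w\le Cm^BK(1)^{m-1}\quad\text{if }K=\sum_k\ell_kZ_k\text{ with }0\le\ell_k\le w_k.\tag{17}
$$

Suppose that $f_1,\ldots,f_m$ lie in the unit ball of the reproducing kernel space of $K$. Aronszajn's (1950) product and inclusion theorems give $\|f_1\cdots f_m\|^2\le|K^m|_w$. Taking $m=2$ and $K=1+\psi$ proves the first product bound. The second follows from the same case of (17) and the nonnegativity of the coefficients.

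For the exponentials, let $K:=\sum_{k>N}w_kZ_k$. By (A1), we can choose $N\le C(1+\|f\|)^{2/\gamma}$ with $K(1)\le(1+\|f\|)^{-2}$. Split $f=f_{\rm lo}+f_{\rm hi}$ at degree $N$. Then (17) gives $\|f_{\rm hi}^m\|\le Cm^B\|f\|$, and so $\|e^{\mathrm if_{\rm hi}}\|\le C(1+\|f\|)$.

By Bernstein's inequality, the derivatives of $e^{\mathrm if_{\rm lo}}$ of any fixed order are bounded by a power of $2+\|f\|$. Since $w_k\ge c(1+k)^{-B}$, some $C^j$ norm dominates both $\|\cdot\|$ and $|\cdot|_w$. The product bound now gives the estimate for $e^{\mathrm if}$. The same splitting, with $|\tau|$ in place of $\|f\|$, gives the estimate for $e^{\mathrm i\tau\psi}$. ∎

Radial projection of the faces of $[-1,1]^{q+1}$ gives finitely many smooth charts of $\mathbb S^q$, in which $\nu$ has a smooth positive density. A *cube* is the image of a dyadic subcube of a face. Boundaries are allotted so that the cubes of each side length partition the sphere and these partitions are nested. Polynomials and derivatives on a cube refer to its chart.

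**Lemma 2 (Comparison with the uniform law).** *Under (A1), there is $\sigma_0\in(0,1]$ with the following property. If $E$ is a cap, the complement of two caps, or a cube, and $f$ is Lipschitz on $E$ with $|f|\le1$, then for every probability measure $Q$,*
$$
\Big|\int_Ef\,\mathrm d(Q-\nu)\Big|\le C(1+\operatorname{Lip}f)\,D(Q)^{\sigma_0}.
$$

*Proof.* By Jackson's theorem (Dai and Xu, 2013, Chapter 4), a centered $1$-Lipschitz function is uniformly within $C/N$ of a polynomial of degree $N$. That polynomial has norm at most $CN^B$ in $H$. Optimizing over $N$ bounds the $1$-Wasserstein distance between $Q$ and $\nu$ by $C\delta^2$, where $\delta:=D(Q)^{\sigma_0}$ for a suitable $\sigma_0$.

In an optimal coupling, the two points are more than $\delta$ apart with probability at most $C\delta$. The uniform point lies within $\delta$ of the boundary of $E$ with probability at most $C\delta$. The bound follows. ∎

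**Lemma 3 (Nondegeneracy of derivatives).** *Assume (A2) and let $L\ge1$. For a unit-speed geodesic $s\mapsto x(s)$, put*
$$
\Gamma(y):=\Big(\partial_s^j\,\psi(x(s)'y)\big|_{s=0}\Big)_{j=1}^L,
$$
*with $\Gamma(\pm x(0)):=0$. Then $|\int e^{\mathrm i\xi'\Gamma}\mathrm d\nu|\le C|\xi|^{-c}$ for all nonzero $\xi\in\mathbb R^L$. The constants do not depend on the geodesic.*

*Proof.* Let $q\ge2$ and $y\sim\nu$. Then
$$
x(s)'y=u\cos s+z\sqrt{1-u^2}\sin s,
$$
where $u$ and $z$ are independent, $u$ has a bounded density, and $z$ has density proportional to $(1-z^2)^{(q-3)/2}$.

The coordinate $\Gamma_j$ is a polynomial of degree $j$ in $z$, with leading coefficient $\psi^{(j)}(u)(1-u^2)^{j/2}$. The coefficients of $z,\ldots,z^L$ in $\Gamma$ thus form a triangular matrix. Its least singular value $\varsigma(u)$ is at least its absolute determinant divided by the $(L-1)$th power of its norm. By (A2) and Hölder's inequality, $\varsigma(u)$ has a finite negative moment.

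Given $u$, apply (V) in $z$ after cutting off small neighborhoods of $z=\pm1$. This bounds the conditional expectation of $e^{\mathrm i\xi'\Gamma}$ by $\min\{1,C(\varsigma(u)|\xi|)^{-c}\}$. Integrating over $u$ proves the claim.

Let $q=1$. Then $\Gamma=(g^{(j)}(\theta))_{j=1}^L$ for a uniform angle $\theta$. As above, the least singular value $\varsigma(\theta)$ of the matrix in (A2) has a finite negative moment. Put $\delta:=1/(4L+2)$ and $h:=|\xi|^{-4\delta}$, so that $|\xi|h^L=|\xi|^{2\delta}$ and $|\xi|h^{L+1}=|\xi|^{-2\delta}$.

Outside a set of angles of measure $C|\xi|^{-c}$, we have $\varsigma(\theta)\ge|\xi|^{-\delta}$, and the first $2L+1$ derivatives of $g$ are at most $|\xi|^\delta$ on $[\theta,\theta+h]$. For such $\theta$, the function $z\mapsto\xi'\Gamma(\theta+hz)$ on $[0,1]$ is within $C|\xi|^{-\delta}$ of a polynomial of degree at most $L$ with oscillation at least $c|\xi|^\delta$. Apply (V) in $z$ and average over $\theta$. ∎

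The last lemma shows that few polynomial phases can correlate with $Q$. What matters is that the exponent $R$ does not depend on their degree.

**Lemma 4 (Counting resonant phases).** *Let $\sigma\in(0,1]$ and $\sigma_1:=\sigma/(2q+2)$. There is $R=R(q,\sigma)$ such that the following holds for every $r\ge1$, every sufficiently small $\eta>0$ (in terms of $q,\sigma,r$), and all large $\tau$. Let $Q$ satisfy (11) with $\tau$ in place of $t$, and let $I$ be a cube of side at least $\tau^{-\sigma_1}$. Consider the real polynomials $p$ of degree at most $r$ whose derivatives of positive order are bounded by $\tau^2$ on $I$ and which satisfy*
$$
\Big|\int e^{\mathrm ip}\,\mathrm dQ_I\Big|\ge\tau^{-\eta}.\tag{18}
$$
*They can be divided into at most $\tau^R$ classes, within each of which $\operatorname{osc}_I(p-\tilde p)\le1$.*

*Proof.* Let $E$ be a cube of side $h\ge\tau^{-\sigma_1}$. By (11), $Q(E)\asymp h^q$. A polynomial $p$ of degree at most $r$ with $\operatorname{osc}_Ep=\omega$ has Lipschitz constant at most $C\omega/h$ on $E$. So (V) and (11) give
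$$
\Big|\int e^{\mathrm ip}\,\mathrm dQ_E\Big|\le C\omega^{-1/r}+C\tau^{-\sigma/2}(1+\omega).\tag{19}
$$

Fix dyadic side lengths $h_0\ge\cdots\ge h_{2r}$ such that $h_0$ is the side of $I$, $h_{2r}\in[\tau^{-\sigma_1},2\tau^{-\sigma_1})$, and $h_j/h_{j+1}\le\tau^{\sigma/(4r)}$. By averaging, each $p$ admits a chain of cubes $I=I_0\supset\cdots\supset I_{2r}$ with these sides, on each of which (18) holds. A chain is determined by its last cube, so there are at most $\tau$ chains. We fix one and count the polynomials that admit it.

On $I_{2r}$, each $p$ is within $C\tau^2h_{2r}^{r_0+1}=o(1)$ of its Taylor polynomial of degree $r_0:=\lceil2/\sigma_1\rceil$. Put $R_0:=2\binom{r_0+q}q$. Discretizing the nonconstant Taylor coefficients gives at most $\tau^{R_0}$ classes of diameter at most $1$ for the seminorm $\operatorname{osc}_{I_{2r}}$.

We now move up the chain. A class of diameter $1$ on $I_{j+1}$ has diameter at most $C(h_j/h_{j+1})^r\le C\tau^{\sigma/4}$ on $I_j$. Take members $p_1,\ldots,p_N$ at mutual distances greater than $\tau^{3r\eta}$ on $I_j$.

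If $\eta<\sigma/12$, then (19) shows that the unit vectors $e^{\mathrm ip_i}$ of $L^2(Q_{I_j})$ have pairwise inner products of modulus at most $\tau^{-2\eta}/2$. By (18), each has inner product of modulus at least $\tau^{-\eta}$ with the constant function $1$. Aligning their phases and summing gives
$$
N^2\tau^{-2\eta}\le N+N^2\tau^{-2\eta}/2,
$$
that is, $N\le2\tau^{2\eta}$.

The class is therefore covered by $2\tau^{2\eta}$ balls of radius $\tau^{3r\eta}$, in a normed space of dimension less than $\binom{r+q}q$. So it splits into at most $2\tau^{2\eta}(5\tau^{3r\eta})^{\binom{r+q}q}$ classes of diameter $1$ on $I_j$. For small $\eta$ and large $\tau$, the $2r$ steps together multiply the number of classes by at most $\tau$. The lemma holds with $R:=R_0+2$. ∎

## References

Aronszajn, N. (1950). Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404.

Bakshaev, A. (2010). N-distance tests of uniformity on the hypersphere. *Nonlinear Anal. Model. Control*, 15:15–28.

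Bentkus, V. and Götze, F. (1999). Optimal bounds in non-Gaussian limit theorems for U-statistics. *Ann. Probab.*, 27:454–521.

Beran, R. J. (1968). Testing for uniformity on a compact homogeneous space. *J. Appl. Probab.*, 5:177–195.

Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67:5–42.

Brauchart, J. S., Saff, E. B., Sloan, I. H., and Womersley, R. S. (2014). QMC designs: optimal order quasi Monte Carlo integration schemes on the sphere. *Math. Comp.*, 83:2821–2851.

Cohen, A. and Sackrowitz, H. B. (1975). Unbiasedness of the chi-square, likelihood ratio, and other goodness of fit tests for the equal cell case. *Ann. Statist.*, 3:959–964.

Dai, F. and Xu, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer.

Esseen, C.-G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 5:210–216.

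Fernández-de-Marcos, A. and García-Portugués, E. (2023). On new omnibus tests of uniformity on the hypersphere. arXiv:2304.04519.

Frey, J. (2009). Unbiased goodness-of-fit tests. *J. Statist. Plann. Inference*, 139:3690–3697.

Giné, E. (1975). Invariant tests for uniformity on compact Riemannian manifolds based on Sobolev norms. *Ann. Statist.*, 3:1243–1266.

Goldreich, O. and Levin, L. A. (1989). A hard-core predicate for all one-way functions. In *Proc. 21st ACM Symposium on Theory of Computing*, 25–32.

Götze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete*, 50:333–355.

Gregory, G. G. (1977). Large sample theory for U-statistics and tests of fit. *Ann. Statist.*, 5:110–123.

Huang, K. H., Liu, X., Duncan, A. B., and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. arXiv:2302.05686.

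Jiang, T. and Pham, T. (2025). Detecting non-uniform patterns on high-dimensional hyperspheres. arXiv:2506.00444.

Jurečková, J. and Kalina, J. (2012). Nonparametric multivariate rank tests and their unbiasedness. *Bernoulli*, 18:229–251.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.*, 22:165–179.

Massey, F. J. (1950). A note on the power of a non-parametric test. *Ann. Math. Statist.*, 21:440–443.

Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 22:1679–1706.

Prentice, M. J. (1978). On invariant tests of uniformity for directions and orientations. *Ann. Statist.*, 6:169–176.

Stein, E. M. and Wainger, S. (2001). Oscillatory integrals related to Carleson's theorem. *Math. Res. Lett.*, 8:789–800.

Thompson, R. (1966). Bias of the one-sample Cramér–von Mises test. *J. Amer. Statist. Assoc.*, 61:246–247.

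Vinogradov, I. M. (1954). *The Method of Trigonometrical Sums in the Theory of Numbers*. Interscience.

Watson, G. S. (1961). Goodness-of-fit tests on a circle. *Biometrika*, 48:109–114.
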